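# SEPARATING POISONED DATA EFFICIENTLY USING INCOMPATIBILITY ALONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Clean and poisoned data are incompatible if adding either kind to a training set raises the error on the other kind. Existing theory shows that a set of minimum self-expansion error is then entirely clean or entirely poisoned. However, this is a minimum over exponentially many sets, and the minimizer may be a single sample. We show that incompatibility with margin $1/d$, with no further assumption on the learner, suffices to partition $n$ samples into $2^{O(d)}$ homogeneous components using $2^{O(d)}n\log n$ training runs. Our algorithm also lists $2^{O(d)}$ candidates, one of which is exactly the clean set. For the most recent definition of self-expansion we obtain $2^d$ components, which is optimal, and we prove that $\Omega(2^d+n)$ runs are necessary. We then allow the margin to vanish with the fraction of foreign data, and characterize the rates of decay that still permit a bounded number of components.

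## 1 OVERVIEW

A backdoor attack inserts a few manipulated samples into a training set in order to control the trained model. The manuscript *Defending against backdoor attacks using ensembles of weak learners* (Anonymous, n.d.; hereafter EWL) proposes a defense based on self-expansion, which measures how well a subsample of a set generalizes to the whole set. Its Theorem 4.5 states that if clean and poisoned data are incompatible, and the learner satisfies convexity, memorization and monotonicity assumptions, then a set of minimum expansion error is homogeneous. Its Theorem 4.8 identifies the clean data by repeatedly extracting such sets and taking a vote. Jin et al. (2023) modify the definition of self-expansion and prove the separation theorem without the extra assumptions.

Two difficulties remain. First, both papers ask how to find the minimizer, and their algorithm, Inverse Self-Paced Learning, is not proved to return a homogeneous set. Second, even exact minimization may divide the data into $n$ singletons. We resolve both by producing a small homogeneous partition without computing a minimizer.

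**Results** Suppose that a fraction $q$ of foreign data raises the error of a homogeneous set by at least $\phi(q)$. The table summarizes our bounds under the definition of Jin et al. (2023). The first row also holds under the definition of EWL, with $2^{O(d)}$ components.

| Margin | Components | Training runs | Lower bound |
|---|---|---|---|
| $\phi\equiv1/d$ | $2^d$ | $2^{O(d)}n\log n$ | $2^d$ components, $\Omega(2^d+n)$ runs |
| $\phi(q)=cq$, $c\to0$ | $2^{O(1/c^2)}$ | $\exp(e^{(1+o(1))/c})\,n\log n$ | $\exp(e^{(1-o(1))/c})$ runs |
| $\sum_k\phi(1/k)=\infty$ | $O(1)$ | $O(n\log n)$ | if the sum is finite, some multiple of $\phi$ forces $2n/3$ components |

We also identify the clean set exactly, without binary labels or unbiased learners, and under a weaker compatibility condition than that of EWL.

**Techniques** A learner with bounded loss cannot make a dataset incompatible in too many different ways. If many splits had positive margin, their margins could be accumulated until the error exceeded one. Any long list of candidate splits therefore yields a short family of inequalities that cannot all be true, and testing them eliminates a candidate. Our **Extend and Refute** algorithm inserts the samples one at a time and uses these tests to keep its list short.

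## 2 Related Work

The closest results are Theorems 4.5 and 4.8 of EWL and Theorem 2.3 of Jin et al. (2023). Self-expansion and incompatibility come from those works, as do the decomposition in Equation 1 and the idea of trimming the samples of highest loss, which we use in Lemma A.3. Khaddaj et al. (2023) assume instead that the trigger is the strongest feature and that model outputs are nearly linear in the training set. They characterize the poison as the solution of an optimization problem that is NP-hard in general, and apply local search.

Balcan et al. (2008) study how long a list of clusterings must be in order to approximate an unknown target, given a property of a pairwise similarity function. We adopt their point of view. Our lists contain the target exactly, and our information comes from a black-box learner.

The chains and stars in our proofs are versions of the witnesses for eluder dimension (Russo and Van Roy, 2013) and star number (Hanneke and Yang, 2015). Relations among these dimensions, threshold dimension and the size of a class are developed by Li et al. (2022), Hanneke (2024), and the preprint *Shattering, Stars, and Thresholds* (2026). Lemmas A.1 and A.4 are elementary constructive forms of such relations, and we claim no novelty for them. Our contribution is to show that incompatibility bounds these dimensions, and to derive separation algorithms and lower bounds from this fact. The lower bounds use the standard device of hiding a random set in an oracle, as in Svitkina and Fleischer (2008).

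## 3 Background and Setting

We identify the training set with $S=[n]$, $n\ge2$. The label space is arbitrary and the loss takes values in $[0,1]$. The learner $\mathcal A$ may be stochastic, and $\ell(U,i)$ denotes the expected loss of $\mathcal A(U)$ on sample $i$. A *training run* calls $\mathcal A$ on a chosen $U\subseteq S$ with fresh randomness and reports the loss on every sample.

### 3.1 Data and threat model

The training set is the disjoint union of an unknown primary set $S_P$ and noise set $S_N$. We make no distributional assumption on either. A set is *homogeneous* if it lies in $S_P$ or in $S_N$, and *mixed* otherwise.

A *pair* $(A,T)$ consists of two disjoint nonempty sets. A set $Q$ *separates* the pair if one of $A,T$ lies inside $Q$ and the other is disjoint from $Q$. It *splits* $W$ if both $W\cap Q$ and $W\setminus Q$ are nonempty.

### 3.2 Learning objective

We seek a short list $\mathcal L$ of subsets of $S$ with $S_P\in\mathcal L$. Two samples lie in the same *cell* of $\mathcal L$ if they belong to the same members of $\mathcal L$. When $S_P\in\mathcal L$, the cells form a homogeneous partition of $S$. We want few cells and few training runs, with failure probability at most $\eta\in(0,1/2]$.

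## 4 Separation of Mixed Distributions

This section states the separation and identification guarantees. Section 5 gives the separation algorithm, and Appendix A contains the proofs.

### 4.1 Self-expansion and margins

**Definition 4.1** (Self-expansion). *Fix a subsampling rate $\alpha\in(0,1]$. For disjoint sets $A\neq\emptyset$ and $T$, let*
$$\epsilon(A|T):=\frac1{|A|}\sum_{i\in A}\mathbb E\,\ell(U,i),\qquad \epsilon(A):=\epsilon(A|\emptyset),$$
*where $U$ is drawn according to one of two conventions.*

- Additive (EWL): *$U=A'\cup T$, where $A'$ is a uniform subset of $A$ of size $\alpha|A|$. A fractional size is rounded randomly to an adjacent integer, preserving its mean.*
- Pooled (Jin et al., 2023): *$U$ is a random subsample of $A\cup T$ at rate $\alpha$. We allow any known sampling rule that depends only on $A\cup T$.*

*The* gap *of a pair is $\Gamma(A,T):=\epsilon(A|T)-\epsilon(A)$.*

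Random rounding is equivalent to the linear interpolation used in EWL. In the pooled convention, every pair satisfies
$$|A\cup T|\,\epsilon(A\cup T)=|A|\,\epsilon(A|T)+|T|\,\epsilon(T|A).\tag{1}$$

Let $\phi:(0,1)\to[0,1]$ be a nondecreasing function known to the defender, and write $\phi(A,T):=\phi(|T|/|A\cup T|)$. Call $Q\subseteq S$ *valid* if
$$\Gamma(A,T)\ge\phi(A,T)\quad\text{for every pair }(A,T)\text{ separated by }Q.\tag{2}$$

**Property 4.2** (Incompatibility with margin $\phi$). *The set $S_P$ is valid.*

On a finite dataset, the strict and complete incompatibility of EWL (their Property 4.4) says exactly that this holds for some constant $\phi>0$. Our main theorem assumes nothing else.

**Theorem 4.3** (Few homogeneous components from few runs). *Suppose Property 4.2 holds with $\phi\equiv1/d$ for an integer $d\ge1$, in either convention. Algorithm 2 makes $2^{O(d)}n\log(n/\eta)$ training runs and, with probability at least $1-\eta$, returns*

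1. *a list of $2^{O(d)}$ sets that contains every valid set, and in particular $S_P$;*
2. *a partition of $S$ into $2^{O(d)}$ homogeneous components.*

*In the pooled convention there are at most $2^d$ components, and the implied constants are absolute. In the additive convention the exponents are $O(d/\alpha)$.*

A constant margin requires one foreign sample to affect a large set noticeably. The next theorem lets this effect vanish, and makes no assumption about the error on small sets.

**Theorem 4.4** (Vanishing margins). *Use the pooled convention. Fix $m\ge1$, and suppose Property 4.2 holds with Equation 2 required only when $|A|\ge m$. With probability at least $1-\eta$, Algorithm 2 returns a list containing $S_P$, subject to the following bounds.*

(a) *If $\sum_{k\ge2}\phi(1/k)=\infty$, it makes $O(n\log(n/\eta))$ runs, and the list has $O(1)$ members and $O(1)$ cells.*

(b) *If $\phi(q)=cq$ with $0<c\le1$, and $m=1$, it makes $\exp(O(c^{-2}e^{1/c}))\,n\log(n/\eta)$ runs, and the list has $2^{O(1/c^2)}$ cells.*

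(c) *If $\phi$ is not identically zero, it makes $n^{O(1)}\log(1/\eta)$ runs, and the list has $n^{O(1)}$ members.*

*The constants in (a) and (c) depend only on $\phi$ and $m$. Those in (b) are absolute.*

For the rest of this section, let $m=1$ and assume that $\mu:=\phi(1/n)>0$. Every pair separated by $S_P$ then has gap at least $\mu$. Our lists replace global minimization over $2^n$ sets by approximate local minimization.

**Corollary 4.5** (Local minimizers are homogeneous). *In the pooled convention, suppose Property 4.2 holds and $S_P\in\mathcal L$. A nonempty set $W$ is homogeneous provided that $\epsilon(W)<\epsilon(W')+\mu$ for every nonempty $W'$ of the form $W\cap Q$ or $W\setminus Q$ with $Q\in\mathcal L$.*

Indeed, for mixed $W$, Equation 1 gives $\epsilon(W)\ge\min\{\epsilon(W\cap S_P),\epsilon(W\setminus S_P)\}+\mu$.

**Remark 1** Global minimization does not bound the number of components. Take $\alpha=1$. Let $\ell(U,i)$ be $0$ when $|U|\le1$, $1/2$ for other homogeneous $U$, and $1$ for mixed $U$. The margin is $1/2$ and the only minimizers are singletons. Repeated minimization returns $n$ components, whereas Theorem 4.3 returns at most four.

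**Remark 2** Assumption 4.3(1) of EWL requires $\epsilon(A|T)$ to be convex in $\alpha$ and zero at $\alpha=1$, for all sets. Convexity for $A=\{i,j\}$ at the rates $0,1/2,1$ then gives
$$\ell(\{j\},i)+\ell(\{i\},j)\le\ell(\emptyset,i)+\ell(\emptyset,j).$$
Since $\Gamma(\{i\},\{j\})=(1-\alpha)(\ell(\{j\},i)-\ell(\emptyset,i))$, this contradicts strict incompatibility when $i\in S_P$ and $j\in S_N$. The assumption must therefore be restricted, for instance to the homogeneous sets on which their proof uses it. Theorem 4.3 removes it.

**Remark 3** EWL's definition mentions sampling with replacement, although its discussion of $\alpha=1$ presupposes sampling without replacement, which we follow. If $A'$ is instead the set of samples seen in $\alpha|A|$ draws with replacement, Theorem 4.3 holds with exponents $O_\alpha(d^2)$. The appendix proves this version as well.

### 4.2 Identification of the primary set

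Validity is symmetric in $S_P$ and $S_N$, so identification needs more information. We assume a clean majority, and that the clean set does not itself divide into two incompatible parts.

**Property 4.6** (Cohesion). *For every partition of $S_P$ into nonempty sets $A$ and $T$, we have $\min\{\Gamma(A,T),\Gamma(T,A)\}\le\mu/2$.*

The proof of Theorem 4.8 in EWL uses strictly negative gaps between arbitrary primary sets. Cohesion constrains only partitions of the whole of $S_P$, in only one direction, and allows a positive gap.

**Algorithm 1** Identification by Veto

```
Input: list L, margin μ
1: for all Q, Q' in L such that Q' splits Q do
2:     estimate Γ(Q∩Q', Q\Q') and Γ(Q\Q', Q∩Q') to within μ/5
3:     if both estimates are at least 3μ/4 then mark Q as vetoed
4: return a largest member of L that is not vetoed
```

**Theorem 4.7** (Exact identification). *In either convention, suppose Properties 4.2 and 4.6 hold, $|S_P|>n/2$, and $S_P\in\mathcal L$. Algorithm 1 makes $O(|\mathcal L|^2\mu^{-2}\log(|\mathcal L|/\eta))$ runs and returns $S_P$ with probability at least $1-\eta$.*

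With margin $1/d$, separation and identification together take $2^{O(d)}n\log(n/\eta)$ runs.

## 5 Extend and Refute

Fix an accuracy $\tau>0$, and call a pair *sound* if $\Gamma(A,T)\ge\phi(A,T)-2\tau$. A *refutation* of a list is a family of pairs with $|A|\ge m$ such that each pair is separated by some member of the list, and at least one pair is not sound.

Algorithm 2 maintains candidates for $S_P\cap[t]$. Its subroutine Refute constructs a refutation from the list alone, without training. Runs are needed only to discover which pair fails.

**Algorithm 2** Extend and Refute

```
Input: margin φ, accuracy τ, list bound B, cell bound K
1: L ← {∅}
2: for t = 1 to n do
3:     L ← L ∪ {Q ∪ {t} : Q in L}
4:     while |L| > B or L has more than K cells in [t] do
5:         for (A,T) in Refute(L) do
6:             estimate Γ(A,T) to within τ
7:             if the estimate is below φ(A,T) − τ then
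8:                 delete every member of L that separates (A,T)
9: return L and its cells
```

**Proposition 5.1.** *Suppose Refute returns a refutation with at most $p$ pairs whenever the list has more than $B$ members or more than $K$ cells. Run Algorithm 2 with a limit of $nBp$ estimates. It makes $O(nBp\,\tau^{-2}\log(nBp/\eta))$ runs. With probability at least $1-\eta$, it returns a list that contains every valid set and has at most $B$ members and $K$ cells.*

We construct refutations from three configurations.

- A *chain* is a sequence of distinct samples $z_1,\dots,z_M$ such that, for every $t\ge2$, some member separates $(\{z_1,\dots,z_{t-1}\},\{z_t\})$.
- A *star* is a set $R$ such that, for every $z\in R$, some member separates $(R\setminus\{z\},\{z\})$.
- A *splitting tree* recursively divides a set using members of the list.

In every case, the computation outside the training runs is polynomial in $n$, $B$, $K$ and the number of runs.

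## 6 Lower Bounds

### 6.1 Results

Call an algorithm a *$K$-separator* for a margin if, for every learner and every valid $S_P$, it returns a homogeneous partition with at most $K$ components with probability at least $2/3$.

**Theorem 6.1** (Limits of separation). *The following hold at $\alpha=1$, where the two conventions coincide. Parts (a) and (b) also hold in the additive convention for every $\alpha$.*

(a) *For margin $1/d$ and $n\ge2^d$, every $K$-separator has $K\ge2^d$.*

(b) *For margin $1/d$ with $d\ge2$, a $K$-separator with $K<n$ needs at least $\max\{2^d/12,\ n-K-1\}$ runs.*

(c) *For margin $cq$ with $0<c\le1$, a $K$-separator with $K<n$ needs at least $2^{e^{1/c-1}}/12$ runs.*

(d) *If $\sum_{k\ge2}\phi(1/k)<\infty$, there is a $c>0$ such that, for all $n$, every $K$-separator for margin $c\phi$ has $K\ge2n/3$.*

Parts (a) and (d) allow unlimited computation. Combining (d) with Theorem 4.4(a) gives an exact criterion. *A bounded number of components can be guaranteed for every pooled sampling rule and every margin $c\phi$, $0<c\le1$, if and only if $\sum_k\phi(1/k)$ diverges.*

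### 6.2 Discussion

Taking $d=n$ in part (b) shows that strict incompatibility without a quantitative margin cannot give a polynomial-time separator. The exponential dependence on $d$ in Theorem 4.3, and the doubly exponential dependence on $1/c$ in Theorem 4.4(b), are likewise unavoidable for black-box learners.

Some gaps remain. Our upper bound on runs is a product of terms in $d$ and $n$, while the lower bound is their sum. We treat vanishing margins only in the pooled convention. Finally, the constants are large, and we make no claim about practical performance on deep networks.

## 7 Conclusion

Incompatibility limits the number of ways in which a dataset can be divided into clean and poisoned parts. At any fixed margin, all such divisions can be listed with nearly linearly many training runs, and they are unions of a bounded number of common components. In the pooled convention this persists for margins proportional to the fraction of foreign data. A clean majority and cohesion then determine the clean set exactly.

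## References

Anonymous. Defending against backdoor attacks using ensembles of weak learners. Manuscript, n.d.

M.-F. Balcan, A. Blum, and S. Vempala. A discriminative framework for clustering via similarity functions. In *STOC*, 2008.

S. Hanneke. The star number and eluder dimension: Elementary observations about the dimensions of disagreement. In *COLT*, 2024.

S. Hanneke and L. Yang. Minimax analysis of active learning. *Journal of Machine Learning Research*, 16, 2015.

C. Jin, M. Sun, and M. Rinard. Incompatibility clustering as a defense against backdoor poisoning attacks. In *ICLR*, 2023. arXiv:2105.03692.

A. Khaddaj, G. Leclerc, A. Makelov, K. Georgiev, H. Salman, A. Ilyas, and A. Mądry. Rethinking backdoor attacks. In *ICML*, 2023.

G. Li, P. Kamath, D. J. Foster, and N. Srebro. Understanding the eluder dimension. In *NeurIPS*, 2022.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In *NeurIPS*, 2013.

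N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13, 1972.

*Shattering, Stars, and Thresholds.* arXiv:2612.37345, 2026.

S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics*, 41, 1972.

Z. Svitkina and L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. arXiv:0805.1071, 2008.

## A Deferred Proofs

We write $H$ for the binary entropy in bits, and use two standard facts.

*Estimation.* Two runs give an unbiased estimate of a gap, with values in $[-1,1]$. By Hoeffding's inequality, the mean of $r$ independent estimates errs by more than $\tau$ with probability at most $2e^{-r\tau^2/2}$. Thus $N$ adaptively chosen gaps can all be estimated to within $\tau$, with probability at least $1-\eta$, using $O(N\tau^{-2}\log(N/\eta))$ runs.

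*Shattering* (Sauer, 1972; Shelah, 1972). If a family of subsets of an $N$-element set has more than $\sum_{i<v}\binom Ni$ members, then it shatters some set $R$ of size $v$. This means that every subset of $R$ is the intersection of $R$ with a member. The sum is at most $(N+1)^v$.

*Proof of Proposition 5.1.* Condition on all estimates being accurate. Let $Q$ be valid. A pair in $[t]$ separated by $Q\cap[t]$ has estimate at least $\phi(A,T)-\tau$, so $Q\cap[t]$ is not deleted in round $t$. By induction, it is in the list at the end of that round.

Each iteration of the while loop tests a pair that is not sound. Its estimate is below $\phi(A,T)-\tau$, so the iteration deletes at least one member. Line 3 adds at most $nB$ members in total, and the initial member $\emptyset$ is never deleted. There are therefore at most $nB$ iterations and $nBp$ estimates. The exit condition gives the bounds on members and cells. □

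**Lemma A.1.** *Given a list with at least $2^{M-1}$ cells, or at least $2^{2M-1}$ members, one can find a chain of length $M$ in polynomial time.*

*Proof.* In the first case, start with one representative of each cell. Split the current set by some member, record a sample from the smaller part, and continue with the larger part. This can be done $M-1$ times. Then record one remaining sample. In reverse order, the recorded samples form a chain.

In the second case, let $\mathcal L_0$ be the list. For $j=1,\dots,2M-1$, choose a sample $u_j$ on which the indicator functions of the members of $\mathcal L_{j-1}$ disagree. Let $b_j$ be their majority value at $u_j$, let $\mathcal L_j$ consist of the members with that value, and choose $Q_j\in\mathcal L_{j-1}\setminus\mathcal L_j$. This is possible because $|\mathcal L_{j-1}|\ge2^{2M-j}\ge2$.

The samples $u_j$ are distinct. The set $Q_j$ has value $b_i$ at $u_i$ for all $i<j$, and value $1-b_j$ at $u_j$. Some $M$ indices share the same $b_j$, and the corresponding samples form a chain. □

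The next lemma shows that margins accumulate along a chain. In the additive convention Equation 1 is unavailable, so we use a potential that averages over training set sizes.

**Lemma A.2.** *Let $0<\gamma\le1$, let $z_1,\dots,z_M$ be distinct, and put $Z_t=\{z_1,\dots,z_t\}$. Suppose that $\Gamma(A,\{z_t\})\ge\gamma$ for every $t$ and every nonempty $A\subseteq Z_{t-1}$. Then*

(a) *$M\le1+2/\gamma$ in the pooled convention;*

(b) *$M<60/(\alpha\gamma)$ in the additive convention;*

(c) *$M=O_\alpha(\gamma^{-2})$ in the convention of Remark 3.*

*Proof.* (a) Equation 1 and nonnegativity of the loss give $t\,\epsilon(Z_t)\ge(t-1)\epsilon(Z_{t-1})+(t-1)\gamma$. Summing over $t$ yields $M\ge M\epsilon(Z_M)\ge\gamma M(M-1)/2$.

For (b) and (c), we first derive a common recursion. Fix $\beta\in[0,1]$. For $1\le j<|C|$, draw a uniform $j$-subset $U$ of $C$. With probability $\beta$ draw $i$ uniformly from $U$, and otherwise draw it uniformly from $C\setminus U$. Define
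$$F_j(C|T):=\mathbb E\,\ell(U\cup T,i),\qquad F_j(C):=F_j(C|\emptyset).$$
Fix $t$, and write $C=Z_{t-1}$, $z=z_t$ and $D_j=F_j(C|\{z\})-F_j(C)$.

Let $j+1<|C|$, and consider the draw $(U,i)$ that defines $F_{j+1}(Z_t)$. By symmetry, $i=z$ with probability $1/t$. In that event, redraw $i$ uniformly from $U\setminus\{z\}$ if $z\in U$, and from $C\setminus U$ otherwise. This changes the expected loss by at most $1/t$. After the change, the expected loss is $F_j(C|\{z\})$ given $z\in U$, and $F_{j+1}(C)$ given $z\notin U$. Since $\Pr[z\in U]=(j+1)/t$, we obtain
$$\frac{F_{j+1}(Z_t)-F_{j+1}(C)}{j+1}\ \ge\ \frac1t\Big(D_j+F_j(C)-F_{j+1}(C)-\frac1{j+1}\Big).\tag{3}$$

Next fix $a<|C|$ with $\alpha a\ge1$, and average the hypothesis over all $a$-subsets $A$ of $C$. Let $X=|A'|$ be the size of the subsample. Given $X=j$, the subsample and a uniform test sample from $A$ have the law that defines $F_j$, with $j/a$ in place of $\beta$. Replacing $j/a$ by $\beta$ changes each of the two expected losses by at most $|j/a-\beta|$. Hence
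$$\mathbb E\,D_X\ge\gamma-2\,\mathbb E|X/a-\beta|.\tag{4}$$

(b) Take $\beta=\alpha$, $J=\lceil12/\gamma\rceil$ and $t_0=\lceil2J/\alpha\rceil+2$. Suppose that $M\ge2t_0$, and fix $t_0<t\le2t_0$. Put $\tilde D_j=D_j-\gamma+2/J$, so that $\tilde D_j\ge-2$. If $\alpha a\in[J,2J]$, then $|X/a-\alpha|\le1/J$. By Equation 4, the piecewise linear interpolation of $\tilde D$ is therefore nonnegative at every multiple of $\alpha$ in $[J,2J]$.

We claim that $\sum_{j=J}^{2J}\tilde D_j\ge-4$. Suppose $J<j<2J$ and $\tilde D_j<0$. Then $j$ lies strictly between consecutive multiples $j-u$ and $j+v$ of $\alpha$, where $u+v=\alpha\le1$. Nonnegativity at these points gives
$$\tilde D_{j-1}\ge\frac{1-u}{u}|\tilde D_j|>0,\qquad \tilde D_{j+1}\ge\frac{1-v}{v}|\tilde D_j|>0.$$
Since $1/u+1/v\ge4$, we have $\tilde D_j+(\tilde D_{j-1}+\tilde D_{j+1})/2\ge0$. Each negative interior term is thus cancelled by half of each of its neighbors, and each positive term is used at most twice. The two endpoints are each at least $-2$, which proves the claim. Consequently,
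$$\sum_{j=J}^{2J}D_j\ge(J+1)(\gamma-2/J)-4\ge\gamma J-7.$$

Define $G_t=\sum_{j=J}^{2J}F_{j+1}(Z_t)/(j+1)$. The weights sum to at most one, so $G_t\in[0,1]$. Sum Equation 3 over $J\le j\le 2J$. The terms $F_j(C)-F_{j+1}(C)$ telescope to at least $-1$, so
$$G_t-G_{t-1}\ge(\gamma J-9)/t\ge3/t.$$
Summing over $t_0<t\le2t_0$ gives $G_{2t_0}-G_{t_0}\ge3/2$, a contradiction. Therefore $M<2t_0\le4J/\alpha+6\le58/(\alpha\gamma)$.

(c) Constants in this part depend on $\alpha$. Let $t_0=\lfloor M/2\rfloor$ and $a=t_0-2$, which we may assume is large. Take $\beta=\mathbb EX/a$. Form $\lfloor a/2\rfloor$ disjoint two-element blocks in $A$, and let $N$ count the blocks that receive exactly two draws. With $k=\alpha a+O(1)$ draws,
$$\mathbb EN=\lfloor a/2\rfloor\binom k2(2/a)^2(1-2/a)^{k-2}=\Omega(a).$$
Also $X\ge N$. Changing or adding one draw changes $X$ and $N$ by at most two, so both have variance $O(a)$ by the Efron–Stein inequality. Hence $\mathbb E|X/a-\beta|=O(a^{-1/2})$. Chebyshev's inequality gives $\mathbb E(X+1)^{-1}=O(1/a)$ and $\mathbb E(N+1)^{-1/2}=O(a^{-1/2})$.

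Condition on the number of draws and on the block, if any, in which each draw falls. Then $X$ is a $\mathrm{Binomial}(N,1/2)$ variable plus an independent term. The total variation distance between this binomial and its shift by one is its largest atom, which is $O((N+1)^{-1/2})$. Thus $X$ and $X+1$ are at distance $O(a^{-1/2})$, and $|\mathbb E[F_X(C)-F_{X+1}(C)]|=O(a^{-1/2})$.

Put $G_t=\mathbb E[F_{X+1}(Z_t)/(X+1)]$, which is nonnegative and $O(1/a)$. Averaging Equation 3 over $j=X$ and using Equation 4 gives $G_t-G_{t-1}\ge(\gamma-O(a^{-1/2}))/t$ for $t_0<t\le2t_0$. Summing shows that $\gamma=O(a^{-1/2})$. □

*Proof of Theorem 4.3.* Set $m=1$ and $\tau=2^{-d}/(4d^2)$. Every sound pair has gap at least $\gamma:=1/d-2\tau\ge1/(2d)$. Let $M=4d+2$ in the pooled convention, and $M=\lceil120d/\alpha\rceil$ in the additive convention. For Remark 3, let $M$ be a sufficiently large multiple of $d^2$.

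Given a chain of length $M$, consider the pairs $(A,\{z_t\})$ with $\emptyset\ne A\subseteq Z_{t-1}$. There are fewer than $2^M$ of them, and each is separated by a member of the list. By Lemma A.2 they cannot all be sound, so they form a refutation. By Lemma A.1, Proposition 5.1 applies with $B=4^M$ and $K=p=2^M$.

It remains to lower $K$ to $2^d$ in the pooled convention. If there are more than $2^d$ cells, choose representatives of $2^d+1$ cells, and split this set recursively into singletons using members of the list. For each split $W=A\cup T$, return both $(A,T)$ and $(T,A)$. This gives $2^{d+1}\le p$ pairs.

Suppose they are all sound. We claim that $\epsilon(W)\ge\gamma\log_2|W|$ at every node of the tree. This is immediate at the leaves. At an internal node, put $q=|T|/|W|$. Equation 1 and induction give
$$\begin{aligned}\epsilon(W)&\ge\gamma+\gamma\big((1-q)\log_2|A|+q\log_2|T|\big)\\&=\gamma\big(1+\log_2|W|-H(q)\big)\ \ge\ \gamma\log_2|W|.\end{aligned}$$
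Since $\log_2(2^d+1)\ge d+2^{-d}$, the error at the root is at least
$$\gamma(d+2^{-d})>1+2^{-d}/d-4d\tau=1.$$
This is impossible, so the pairs form a refutation. □

**Lemma A.3.** *Use the pooled convention. Let $1\le k_0<\dots<k_r=|R|$. Suppose that $\Gamma(A,T)\ge\gamma_j$ for every pair in $R$ with $|A|=k_{j-1}$ and $|A\cup T|=k_j$. Then $\sum_{j=1}^r\gamma_j\le1$.*

*Proof.* Let $W\subseteq R$ have size $k_j$. Let $A$ consist of the $k_{j-1}$ samples of $W$ with the lowest expected loss when training on a subsample of $W$. Then $\epsilon(A|W\setminus A)\le\epsilon(W)$, so $\epsilon(A)\le\epsilon(W)-\gamma_j$. Starting from $R$ and repeating lowers the error by at least $\sum_j\gamma_j$. All errors lie in $[0,1]$. □

**Lemma A.4.** *Let $s\ge2$, and let $W$ consist of at least two samples, all from distinct cells. In polynomial time one can find either a star of size $s$, or a member that splits $W$ into two parts of size at least $|W|/(2s)$ each.*

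*Proof.* For each member that splits $W$, take the smaller part, breaking ties arbitrarily. Any two samples of $W$ are separated by some member, so these parts cover all but at most one sample. Choose an inclusion-minimal subfamily with the same union. If every part has size below $|W|/(2s)$, this subfamily has more than $s$ parts, because $|W|-1\ge|W|/2$. By minimality, each of its parts contains a sample that lies in none of the others. Choosing one such sample from each of $s$ parts gives a star. □

*Proof of Theorem 4.4.* (a) Divergence and monotonicity imply that $\phi$ is positive everywhere. Choose $s>m$ and $\tau>0$ such that
$$\sum_{k=m+1}^s\phi(1/k)-2\tau s>1,\qquad 4\tau\le\phi(1/(2s)).\tag{5}$$
Given a star $R$ of size $s$, consider all pairs $(A,\{z\})$ in $R$ with $|A|\ge m$. Each is separated by a member. By Lemma A.3, with sizes $m,m+1,\dots,s$, they cannot all be sound. A star therefore gives a refutation with at most $s2^s$ pairs.

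Set
$$\kappa=\inf_{1/(2s)\le q\le1/2}\frac{\phi(q)}{4H(q)}>0,\qquad K=\lceil2m\,2^{1/\kappa}\rceil,\qquad B=(K+1)^s.$$
Suppose first that the list has at most $K$ cells and more than $B$ members. The members have distinct restrictions to a set of cell representatives. They therefore shatter a set of size $s$, which is a star.

Suppose instead that there are more than $K$ cells. Start with representatives of $K+1$ cells, and apply Lemma A.4 recursively to every set of size at least $2m$. If a star appears, return its refutation. Otherwise we obtain a tree whose splits $W=A\cup T$ satisfy $q=|T|/|W|\in[1/(2s),1/2]$, and hence $|A|\ge m$. For each split return $(A,T)$, and also $(T,A)$ if $|T|\ge m$. This gives at most $2K$ pairs.

Suppose they are all sound. We claim that $\epsilon(W)\ge\kappa\log_2(|W|/(2m))$ at every node. At a leaf the right side is negative. At an internal node, induction and Equation 5 give
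$$\epsilon(A|T)\ge\kappa\log_2\frac{|A|}{2m}+\frac{\phi(q)}2,\qquad \epsilon(T|A)\ge\kappa\log_2\frac{|T|}{2m}.$$
When $|T|<m$, the second inequality holds because its right side is negative. By Equation 1,
$$\epsilon(W)\ge\kappa\log_2\frac{|W|}{2m}-\kappa H(q)+\frac{(1-q)\phi(q)}2\ge\kappa\log_2\frac{|W|}{2m}.$$
At the root this exceeds one, a contradiction. Proposition 5.1 now applies with $p=\max\{s2^s,2K\}$.

(b) Take $s=\lceil2e^{1+1/c}\rceil$ and $\tau=c/(8s)$. Then $\sum_{k=2}^sc/k\ge c\ln((s+1)/2)\ge1+c$, so Equation 5 holds. Since $H(q)\le q\log_2(e/q)$, we have $\kappa\ge c/(4\log_2(2es))=\Omega(c^2)$. Hence $K=2^{O(1/c^2)}$, and each of $B$, $p$ and $1/\tau$ is at most $\exp(O(c^{-2}e^{1/c}))$.

(c) Choose an integer $b\ge2$ with $\delta:=\phi(1-1/b)>0$, and an integer $r>2/\delta$. Set $\tau=\delta/4$, $v=mb^r$, $B=(n+1)^v$ and $K=n$. A list with more than $B$ members shatters a set $R$ of size $v$, which can be found by exhaustive search.

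Return all pairs in $R$ with $|A|=mb^{j-1}$ and $|A\cup T|=mb^j$ for some $1\le j\le r$. There are at most $3^v$ of them, and each is separated by a member. If all were sound, Lemma A.3 would give $r\delta/2\le1$. They therefore form a refutation, and Proposition 5.1 applies. □

*Proof of Theorem 4.7.* Algorithm 1 makes at most $2|\mathcal L|^2$ estimates. Condition on all of them being accurate. A mixed $Q$ is split by $S_P$, and both estimates for this split are at least $4\mu/5$, so $Q$ is vetoed. For every split of $S_P$, cohesion makes one estimate at most $7\mu/10$, so $S_P$ is not vetoed. Every survivor is thus a subset of $S_P$ or of $S_N$. Since $|S_P|>|S_N|$, the unique largest survivor is $S_P$. □

*Proof of Theorem 6.1.* Every table $\ell(U,i)\in[0,1]$ is realized by a learner with zero-one loss. Fix distinct inputs with binary labels. On input $U$, the learner draws one uniform $\xi\in[0,1]$ and returns the classifier that errs exactly on $\{i:\xi<\ell(U,i)\}$. We use the same labeled data in all instances.

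For margin $1/d$, a set $Q$ is valid in the additive convention, for every $\alpha$, provided that
$$\ell(U\cup T,i)\ge\ell(U,i)+1/d\quad\text{whenever }Q\text{ separates }(U\cup\{i\},T).\tag{6}$$

(a) Fix a surjection $v:S\to\mathbb F_2^d$. Let $\ell(U,i)$ be $1/d$ times the dimension of the affine span of $v(U\cup\{i\})$. For $w\neq0$, the set $Q_w=\{i:\langle w,v(i)\rangle=0\}$ satisfies Equation 6, since adding a point outside a hyperplane raises the dimension of any nonempty subset of that hyperplane.

The learner does not depend on $w$, so neither does the law of the algorithm's output. A partition with fewer than $2^d$ components puts together two samples with different images. More than half of the sets $Q_w$ separate these samples. For uniform $w\ne0$ and $S_P=Q_w$, the success probability is therefore below $1/2$.

(b) Let $S_P$ be a uniform subset of $S$, and let $\ell_0(U,i)=\min\{1,|U|/d\}$. Define $\ell(U,i)=0$ if $|U|\ge d$ and $U\cup\{i\}$ is homogeneous, and $\ell(U,i)=\ell_0(U,i)$ otherwise. In Equation 6 the set $U\cup T\cup\{i\}$ is mixed. If $|U|<d$, the loss rises from $|U|/d$ to at least $(|U|+1)/d$. Otherwise it rises from zero to one. Thus $S_P$ is valid.

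Run an algorithm with budget $r$ against both $\ell$ and $\ell_0$, using the same randomness. The execution against $\ell_0$ is independent of $S_P$. The executions agree unless that execution trains on a homogeneous set of size at least $d$, which has probability at most $r2^{1-d}$. A partition with fewer than $n$ components that is independent of $S_P$ is homogeneous with probability at most $1/2$. Hence $2/3\le1/2+r2^{1-d}$, and $r\ge2^d/12$.

For the second bound, let $\ell(U,i)$ be $0$, $1/2$ or $1$ according as $U$ is empty, nonempty and homogeneous, or mixed. Equation 6 holds for $d\ge2$. A run errs on all samples or on none, so it returns one bit. Once the algorithm's coins are fixed, it has at most $2^r$ possible outputs. An output with at most $K$ components is homogeneous for at most $2^K$ choices of $S_P$. Therefore $2/3\le2^{r+K-n}$, and $r\ge n-K-1$.

(c) Put $h=e^{1/c-1}$ and $\ell_0(U,i)=\min\{1,c\ln|U|\}$, with value zero at $U=\emptyset$. Let $\ell$ be zero on homogeneous $U$ with $|U|\ge h$, and equal to $\ell_0$ elsewhere. Consider a pair separated by $S_P$, and put $q=|T|/|A\cup T|$. In all cases $\epsilon(A)\le\min\{1-c,\ c\ln|A|\}$. Hence
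$$\Gamma(A,T)\ge\min\Big\{c,\ c\ln\frac1{1-q}\Big\}\ge cq.$$
The coupling in (b) now applies with $h$ in place of $d$.

(d) Let $c=(1+\sum_{k\ge2}\phi(1/k))^{-1}$. Set $\ell(U,i)=0$ for $|U|\le1$, and otherwise set
$$\ell(U,i)=c\Big(1+\sum_{k=3}^{|U|}\phi(1/k)\Big)\le1.$$
Then $\Gamma(\{z\},T)\ge c$, and $\Gamma(A,\{z\})=c\phi(1/(|A|+1))$ when $|A|\ge2$. So $S\setminus\{z\}$ is valid with margin $c\phi$ for every $z$, under the same learner.

For each $z$, a $K$-separator must therefore return, with probability at least $2/3$, a partition with at most $K$ components, one of which is $\{z\}$. Each output satisfies this for at most $K$ values of $z$. Summing over $z$ gives $K\ge2n/3$. □
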